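# A Scalable Single-Price Mechanism With Bounded Efficiency Loss for Convex Costs on Fixed-Route Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—Johari and Tsitsiklis asked for a network pricing mechanism whose users need only end-to-end information and whose efficiency loss is bounded independently of the link costs. We give one for fixed routes, differentiable concave utilities, and convex superlinear costs. Each user submits one number and each link posts one price. The rule that determines rates ignores costs and utilities. Its only parameter is set from the size of the network and a tolerance $\epsilon$. Pure Nash equilibria exist, and in each of them the users jointly earn at least $1-\epsilon$ of what they could earn as a single buyer.

If marginal costs are convex and differentiable, marginal cost prices are then fully efficient for price taking users and retain $\frac23(1-\epsilon)$ of the optimal surplus for price anticipating users. No single-price mechanism that is efficient for price takers can guarantee more than 2/3. For smooth convex costs, average cost prices balance every link's budget, and Nash equilibria lose at most $\epsilon$. For fixed capacities, barrier prices make the loss arbitrarily small under either behavior. In contrast, if users split their traffic freely between two paths, no smooth cost-independent rule with full range and convex payments gives marginal cost pricing a constant guarantee.

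*Index Terms*—Congestion pricing, cost sharing, game theory, price of anarchy.

## I. INTRODUCTION

A user of a large network can observe its own rate and the total price of its route, but little else. Following Johari and Tsitsiklis [1], we call a mechanism *scalable* if such end-to-end information suffices for the user's decision. We call it *single-price* if each link charges all its users the same price per unit and there are no other payments. We ask how much *aggregate surplus*, that is, total utility minus total cost, a mechanism with both properties can guarantee.

The mechanisms of Kelly *et al.* [2], [3] have both properties and are efficient when users take prices as given. When users anticipate their effect on prices, the known guarantees are 3/4 for fixed capacities [4] and $4\sqrt2-5\approx0.657$ for convex marginal costs [5]. On networks, both require a separate bid at every link. With one bid per user, efficiency can be arbitrarily small [6].

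The Cournot mechanism of [1], in which users choose rates and links charge marginal cost, restores scalability. It guarantees 2/3 for affine marginal costs, but no positive fraction for convex marginal costs, even on one link. That paper closes by asking for a scalable mechanism whose guarantee does not depend on the structure of the costs.

We answer this question for convex costs and fixed routes. We keep link prices that depend only on load and change how rates are set. Each link signals the *reciprocal* of its load, and a user's rate is determined by its chosen weight and the sum of the signals on its route. With marginal cost prices, the guarantee of [1] then extends, up to a factor $1-\epsilon$, to every cost function admitted in that paper. The constant 2/3 is optimal among single-price mechanisms that are efficient for price takers. Other prices give constant guarantees for all convex superlinear costs, and nearly full efficiency for fixed capacities. Unlike [1], we do not let users choose among paths. We prove that smooth cost-independent rules with full range and convex payments cannot give marginal cost pricing a constant guarantee if they do.

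The mechanism works by equalizing market power. When a user with a non-negligible share of a link raises its rate by one percent, the whole load of that link rises by almost one percent. Large and small users therefore face almost the same marginal payment.

This idea has precedents. Roemer's Kantian equilibrium [7], which yields the proportional solution of [8], *assumes* that agents consider only common rescalings of all actions. Suh [9] implements that solution for one shared technology. In Walker's mechanism [10] every agent controls a common quantity, and Vives [11] shows that reverse-sloping schedules can produce collusive outcomes. Our contribution is a local rule that produces this effect on all links at once, for ordinary Nash players with scalar messages, while keeping payments convex.

Other work improves on [1] in different settings. Harks and Miller [12] give bounds that depend on the class of costs, and Chen and Zhang [13] optimize prices for quadratic costs. Scalar Vickrey–Clarke–Groves mechanisms have efficient equilibria but use individual prices [14], [15]. The mechanism of [16] is efficient at all equilibria but asks users for a price per link. Caragiannis *et al.* [17] obtain arbitrarily small loss with a single price on one resource of fixed size, and raise the case of general polytopes. When users choose rates and costs are quadratic, the budget-balanced average and serial cost sharing rules guarantee only order $1/N$ and $1/\log N$ for $N$ users [18].

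Section II introduces the mechanism on one link and identifies the best guarantee one can hope for. Section III attains it, up to the factor $1-\epsilon$, on general networks. Section IV treats general convex costs, and Section V treats multiple paths.

## II. A SINGLE LINK

There are $N$ users. User $n$ derives utility $U_n(x_n)$ from rate $x_n$, and the link incurs cost $C(q)$ at load $q=\sum_nx_n$. The first two assumptions below are in force throughout.

*Assumption 1:* Each $U_n:[0,\infty)\to[0,\infty)$ is concave, nondecreasing, and continuously differentiable, with $U_n'(0)<\infty$.

*Assumption 2:* The cost $C:[0,\infty)\to[0,\infty]$ is convex, lower semicontinuous, and finite at some positive load. Also, $C(0)=0$ and $C(q)/q\to\infty$ as $q\to\infty$.

Assumption 2 allows hard capacities. The costs admitted in [1] form the following subclass, which we invoke explicitly when needed.

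*Assumption 3:* $C(q)=\int_0^qp(z)\,dz$, where $p:[0,\infty)\to[0,\infty)$ is convex, nondecreasing, differentiable, and unbounded.

The aggregate surplus is $S(\boldsymbol x)=\sum_nU_n(x_n)-C(q)$, and its maximum is $S^*$. We say that $\boldsymbol x$ has *efficiency at least* $\rho$ if $S(\boldsymbol x)\ge\rho S^*$.

A *tariff* is a convex function $T:[0,\infty)\to[0,\infty]$ with $T(0)=0$ such that, for some $c\in(0,\infty]$, $T$ is finite and continuously differentiable on $[0,c)$ and $T(q)/q\to\infty$ as $q\uparrow c$. A link with tariff $T$ posts the price
$$\pi(q)=T(q)/q,\qquad \pi(0)=T'(0).$$
On $[0,c)$ this price is continuous, nondecreasing, and at most $T'$. From $c$ onward it is infinite. A user with rate zero pays nothing. Marginal cost pricing corresponds to $T(q)=qp(q)$, and average cost pricing to $T=C$.

Fix $\eta>0$. On one link, our mechanism asks each user for a number $\theta_n\ge0$ and allocates
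$$x_n=\theta_n\Big(\sum_m\theta_m\Big)^{1/\eta}.\tag{1}$$
If a user with share $s=x_n/q>0$ varies its message, then
$$\kappa=\frac{d\log q}{d\log x_n}=\frac{(1+\eta)s}{s+\eta},\qquad \frac{d}{dx_n}\big[x_n\pi(q)\big]=(1-\kappa)\pi(q)+\kappa T'(q).$$
In the Cournot game $\kappa=s$. With a steep price function, a large user then faces a far higher marginal payment than a small one, and the link fills with traffic of low value. Under (1), every user with $s\gg\eta$ faces nearly $T'(q)$, the marginal payment of a single buyer.

A single buyer also limits what any mechanism can do. Consider an arbitrary single-price mechanism for one user and one link, possibly depending on $C$. Each message yields a rate $x\ge0$ and a price $\mu\ge0$, and the user pays $\mu x$. A message is a *competitive equilibrium* if its rate maximizes $U(t)-\mu t$ over $t\ge0$. The mechanism is *efficient for price takers* if, for every $U$, competitive equilibria exist and all of them maximize surplus.

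*Proposition 1:* No single-price mechanism that is efficient for price takers guarantees a price anticipating user an efficiency $\rho>2/3$ for all costs satisfying Assumption 3. None guarantees any $\rho>0$ for all continuously differentiable costs satisfying Assumption 2.

*Proof:* Let $p=C'$ be positive, continuous, strictly increasing, and unbounded. Any outcome $(x,\mu)$ with $x>0$ is a competitive equilibrium for $U(t)=\mu t$, so $\mu=p(x)$. Every $x>0$ occurs, since it is the only efficient rate for $U(t)=p(x)t$. Hence a price anticipating user with $U(t)=t$ maximizes $q(1-p(q))$.

For the first claim, take $p(q)=k^{-1}\log(1+e^{k(q-1)})$. This tends uniformly to $(q-1)^+$ as $k\to\infty$. The user's rate and the resulting surplus both tend to 1, while $S^*\to3/2$.

For the second, let $k\ge3$ and take $p(1)=1/4$, $p(q)=1-1/(2q)$ on $[2,k]$, and $p(k+1)=1$. The payoff is $3/4$ at $q=1$ and at most $2/3$ for $q\ge2$. The surplus is therefore below 2, while $S^*\ge\frac12\log(k/2)$. $\square$

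## III. GENERAL NETWORKS

Now let there be $J$ links, with costs $C_j$ and tariffs $T_j$. One unit of user $n$'s rate places load $A_{jn}\ge0$ on link $j$. Ordinary routes have $A_{jn}\in\{0,1\}$, and other values allow fixed traffic splits. Write $j\in n$ if $A_{jn}>0$, and assume that every user has such a link. The loads, shares, and surplus are
$$q_j=\sum_nA_{jn}x_n,\qquad s_{jn}=\frac{A_{jn}x_n}{q_j},\qquad S(\boldsymbol x)=\sum_nU_n(x_n)-\sum_jC_j(q_j).$$
Shares on an empty link are zero. Let $\sigma_n=\sum_js_{jn}$, and note that $\sum_n\sigma_n$ is the number of nonempty links.

Fix $\epsilon\in(0,1)$ and $0<\eta\le\epsilon/(NJ)$. Each user submits a weight $w_n\ge0$. Users with weight zero receive rate zero. The others receive the positive rates that solve
$$x_n=F_n(\boldsymbol x):=\left(\frac{w_n}{\sum_{j\in n}A_{jn}/q_j}\right)^{1/(1+\eta)}.\tag{2}$$
This is the weighted $\alpha$-fair source law [19] with $\alpha=1+\eta$, driven by the link signal $1/q_j$. On one link it reduces to (1), with $w_n=\theta_n^{1+\eta}$. The payoff of user $n$ is
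$$Q_n(\boldsymbol w)=U_n(x_n)-x_nP_n,\qquad P_n=\sum_{j\in n}A_{jn}\pi_j(q_j).$$
A link needs to measure only its total load, and both its signal and its price add along routes.

*Proposition 2:* Each $\boldsymbol w\ge0$ determines a unique rate vector $X(\boldsymbol w)$, and $X$ is a homeomorphism of $\mathbb R_+^N$. Iteration of (2) from positive rates converges to $X(\boldsymbol w)$. Each round divides the largest error in the logarithms of the rates by at least $1+\eta$.

*Proof:* Restrict attention to users with positive weight. The map $F$ is monotone and homogeneous of degree $1/(1+\eta)$. Thus, for $r\ge0$,
$$e^{-r}\boldsymbol x\le\boldsymbol x'\le e^r\boldsymbol x\ \Longrightarrow\ e^{-r/(1+\eta)}F(\boldsymbol x)\le F(\boldsymbol x')\le e^{r/(1+\eta)}F(\boldsymbol x).\tag{3}$$
So $F$ is a contraction for the maximum norm in logarithmic coordinates. This gives existence, uniqueness, and convergence.

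It follows that $X$ is a bijection with inverse $W_n(\boldsymbol x)=x_n^\eta\sigma_n$. The function $W_n$ is continuous where $x_n>0$. It is also continuous where $x_n=0$, because
$$0\le W_n(\boldsymbol x)\le Jx_n^\eta.\tag{4}$$
Since $W$ is homogeneous of degree $\eta$ and vanishes only at zero, preimages of bounded sets are bounded. Its inverse $X$ is therefore continuous. $\square$

The analysis rests on how the network responds to one user.

*Lemma 3:* Fix $n$ and $\boldsymbol w_{-n}$. The map $w_n\mapsto X_n(\boldsymbol w)$ is an increasing homeomorphism of $[0,\infty)$, so all rates and loads are continuous functions of $t=x_n$. Moreover:

(a) For $t>0$ and $j\in n$, the elasticity $\kappa_{jn}=d\log q_j/d\log t$ exists and lies in $[0,1]$, and
$$\sum_{j\in n}s_{jn}(1-\kappa_{jn})\le\eta J.\tag{5}$$

(b) The payment $tP_n(t)$ is convex in $t\ge0$. This requires only that each $T_j$ be nonnegative and convex with $T_j(0)=0$.

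*Proof:* Let $M=\{m\ne n:w_m>0\}$. With $x_n$ frozen at $t\ge0$, the map $(F_m)_{m\in M}$ is still a contraction by (3), so it has a unique fixed point. Thus exactly one rate vector $\boldsymbol x(t)$ is compatible with $t$ and $\boldsymbol w_{-n}$, and exactly one weight, $W_n(\boldsymbol x(t))$, produces it. Hence $w_n\mapsto X_n(\boldsymbol w)$ is a continuous bijection of $[0,\infty)$, which proves the first statement.

(a) In logarithmic coordinates the frozen map is smooth, and its Jacobian has norm at most $1/(1+\eta)$. By the implicit function theorem, $\boldsymbol x(t)$ is differentiable for $t>0$. Put $\nu_m=d\log x_m/d\log t$ for $m\in M\cup\{n\}$, so that $\nu_n=1$. Define $\kappa_{jn}$ as above for every nonempty link. Differentiating the loads and (2) gives
$$\kappa_{jn}=\sum_{m\in M\cup\{n\}}s_{jm}\nu_m,\qquad (1+\eta)\nu_m=\sum_{j\in m}\frac{s_{jm}}{\sigma_m}\kappa_{jn}\quad(m\in M).$$
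For $m\in M$, therefore, $(1+\eta)\nu_m$ is a convex combination of the $\nu$'s. This rules out a largest $\nu_m$ above 1 and a smallest $\nu_m$ below 0. All $\nu_m$ and $\kappa_{jn}$ thus lie in $[0,1]$.

For $m\in M$ we have $\sigma_m=w_mx_m^{-\eta}$. The sum $\sigma_n+\sum_{m\in M}\sigma_m$ counts the nonempty links, so it is constant for $t>0$. Differentiating it with respect to $\log t$ yields
$$\sum_{j\in n}s_{jn}(1-\kappa_{jn})=\eta\sum_{m\in M}\sigma_m\nu_m\le\eta J.$$

(b) We first show that the user's shares are concave in $t$. Put $u_m=1/x_m$ and $b_j=1/q_j$. The frozen equations become
$$b_j=\Big(\sum_{m\in M\cup\{n\}}\frac{A_{jm}}{u_m}\Big)^{-1},\qquad u_m=\Big(\frac1{w_m}\sum_{j\in m}A_{jm}b_j\Big)^{1/(1+\eta)}\quad(m\in M).$$
Both right-hand sides are concave and nondecreasing in their positive arguments, the first being a multiple of a weighted harmonic mean. Start the iteration from $u_m=1$ for $m\in M$. By induction, every iterate is a concave function of $u_n$. Hence so is each limit $b_j(u_n)$. For $j\in n$, the share
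$$s_{jn}(t)=A_{jn}\,t\,b_j(1/t)$$
is then concave on $t>0$, since the perspective of a concave function is concave.

The payment at link $j$ is $G(t,s_{jn}(t))$, where
$$G(t,s)=sT_j(A_{jn}t/s)=A_{jn}t\,\pi_j(A_{jn}t/s).$$
The first expression is a perspective of $T_j$, so $G$ is jointly convex. The second shows that $G$ is nonincreasing in $s$. The payment is therefore convex on $t>0$. It vanishes at zero, and $P_n(t)$ is nondecreasing by (a), so convexity extends to $t\ge0$. $\square$

By Lemma 3, choosing a weight amounts to choosing a rate, and the payoff is concave in that rate. A positive rate at finite prices is a best response exactly when
$$U_n'(x_n)=P_n+x_n\frac{dP_n}{dx_n}.\tag{6}$$
The user thus needs only its route price and the slope of that price in its own rate. The Cournot mechanism requires the same information, so our mechanism is scalable in the sense of [1].

A weight vector is a *competitive equilibrium* if all prices are finite and each $x_n$ maximizes $U_n(t)-tP_n$ over $t\ge0$ with $P_n$ held fixed. It is a *Nash equilibrium* if each $w_n$ maximizes $Q_n(\cdot,\boldsymbol w_{-n})$. Only pure strategies are considered. Prices are finite at a Nash equilibrium, since weight zero secures $U_n(0)$.

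*Proposition 4:* For any tariffs, a competitive equilibrium and a Nash equilibrium exist.

*Proof:* Choose $\bar q_j\in(0,c_j)$ so that $A_{jn}\pi_j(\bar q_j)>U_n'(0)$ whenever $j\in n$. Choose $\bar x$ so that $A_{jn}\bar x\ge\bar q_j$ whenever $j\in n$. Beyond $\bar q_j$, replace $T_j$ by its tangent at $\bar q_j$. The modified prices $\hat\pi_j$ are finite, continuous, nondecreasing, and at most $\pi_j$.

The function $\sum_nU_n(x_n)-\sum_j\int_0^{q_j}\hat\pi_j(z)\,dz$ is decreasing in $x_n$ for $x_n\ge\bar x$, so it has a maximizer $\boldsymbol x$. Its first-order conditions force $q_j<\bar q_j$ for all $j$. They then say that $W(\boldsymbol x)$ is a competitive equilibrium for the original prices.

In the modified game, a user with positive rate on a link with $q_j\ge\bar q_j$ earns less than $U_n(0)$. By (4), weights above $J\bar x^\eta$ are thus worse than zero, and we may restrict weights to $[0,J\bar x^\eta]$. Payoffs are continuous by Proposition 2 and quasiconcave in the user's own weight by Lemma 3. A game on compact intervals with these two properties has a pure Nash equilibrium [20].

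At this equilibrium $q_j<\bar q_j$ for all $j$, so the original and modified payoffs agree. No deviation pays more in the original game than in the modified one. It is therefore an equilibrium of the original game. $\square$

To bound efficiency, we linearize utilities as in [1] and [4]. For a rate vector $\boldsymbol x$, put
$$v_n=U_n'(x_n),\qquad K=\sum_n\big(U_n(x_n)-v_nx_n\big)\ge0.$$
Write $G^*(\mu)=\sup_{z\ge0}[\mu z-G(z)]$. Concavity gives $\sum_nU_n(y_n)\le K+\sum_nv_ny_n$. Hence, whenever $v_n\le\sum_jA_{jn}\mu_j$ for all $n$, any costs or tariffs $G_j$ satisfy
$$\sup_{\boldsymbol y\ge0}\Big[\sum_nU_n(y_n)-\sum_jG_j\big((\boldsymbol{Ay})_j\big)\Big]\le K+\sum_jG_j^*(\mu_j).\tag{7}$$
At a competitive equilibrium $v_n\le P_n$, with equality if $x_n>0$. In that case,
$$S(\boldsymbol x)=K+\sum_j\big[T_j(q_j)-C_j(q_j)\big],\qquad S^*\le K+\sum_jC_j^*\big(\pi_j(q_j)\big).\tag{8}$$

The next theorem shows that price anticipating users do almost as well as a single buyer.

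*Theorem 5:* For any tariffs, consider a Nash equilibrium and put $D_j=q_jT_j'(q_j)-T_j(q_j)\ge0$. Then
$$v_n\le\sum_jA_{jn}T_j'(q_j)\ \text{ for all }n,\qquad \sum_nv_nx_n\ge\sum_j\big[T_j(q_j)+(1-\epsilon)D_j\big].\tag{9}$$
Consequently,
$$\sum_nQ_n\ge(1-\epsilon)\sup_{\boldsymbol y\ge0}\Big[\sum_nU_n(y_n)-\sum_jT_j\big((\boldsymbol{Ay})_j\big)\Big].\tag{10}$$

*Proof:* We suppress the argument $q_j$. If $x_n>0$, then (6) and the identity $q_j\pi_j'=T_j'-\pi_j$ give
$$v_n=\sum_{j\in n}A_{jn}\big[\pi_j+\kappa_{jn}(T_j'-\pi_j)\big].\tag{11}$$
If $x_n=0$, then $U_n(t)-U_n(0)\le tP_n(t)$ for all $t>0$. Dividing by $t$ and letting $t\downarrow0$ gives $v_n\le\sum_jA_{jn}\pi_j$. Since $\kappa_{jn}\le1$ and $\pi_j\le T_j'$, the first part of (9) holds in both cases.

Multiplying (11) by $x_n$ and summing over users gives
$$\sum_nv_nx_n=\sum_j\Big[T_j+D_j\sum_{n:s_{jn}>0}s_{jn}\kappa_{jn}\Big].$$
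On an empty link $D_j=0$. On any other link the shares sum to 1, and (5) gives $s_{jn}\kappa_{jn}\ge s_{jn}-\eta J$. The inner sum is thus at least $1-\eta NJ\ge1-\epsilon$. This proves (9).

Finally,
$$\sum_nQ_n=K+\sum_nv_nx_n-\sum_jT_j\ge K+(1-\epsilon)\sum_jD_j.$$
By (7) with $G_j=T_j$ and $\mu_j=T_j'(q_j)$, the supremum in (10) is at most $K+\sum_jD_j$. $\square$

We can now prove the main result. Its last step is the single-buyer counterpart of the monopoly bound reported in [1] and [21].

*Theorem 6:* Suppose that every $C_j$ satisfies Assumption 3 and that links charge marginal cost. Then every competitive equilibrium maximizes aggregate surplus, and every Nash equilibrium satisfies
$$S(\boldsymbol x)\ge\tfrac23(1-\epsilon)S^*.$$
No single-price mechanism that is efficient for price takers guarantees a constant larger than 2/3 on this class.

*Proof:* Here $T_j(q)=qp_j(q)$. Put $L_j=q_jp_j(q_j)-C_j(q_j)=C_j^*(p_j(q_j))\ge0$. The claim about competitive equilibria follows from (8).

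At a Nash equilibrium, $D_j=q_j^2p_j'(q_j)$, and (9) gives
$$S(\boldsymbol x)\ge K+\sum_j\big[L_j+(1-\epsilon)D_j\big].\tag{12}$$
Let $\mu_j=T_j'(q_j)=p_j(q_j)+q_jp_j'(q_j)$. We have $\mu_j\ge p_j(z)$ for $z\le q_j$. Convexity of $p_j$ gives $\mu_j-p_j(z)\le p_j'(q_j)(2q_j-z)$ for all $z\ge0$. Therefore
$$C_j^*(\mu_j)=\mu_jq_j-C_j(q_j)+\int_{q_j}^\infty\big(\mu_j-p_j(z)\big)^+dz\le L_j+\tfrac32D_j.$$
By (7) and (9), $S^*\le K+\sum_j(L_j+\frac32D_j)$. Comparison with (12) proves the bound. The final claim is Proposition 1. $\square$

## IV. GENERAL CONVEX COSTS

By Proposition 1, a guarantee for all convex costs requires giving up exact efficiency for price takers. Only the tariffs need to change, and the rate rule (2) stays the same. Part (c) below prices each link at an inflated load, a device also used in [22].

*Theorem 7:* Let $\delta\in(0,1)$.

(a) Suppose that every $C_j$ is a tariff, as holds if it is finite and continuously differentiable. Under average cost pricing each link's revenue equals its cost, and every Nash equilibrium has efficiency at least $1-\epsilon$.

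(b) Suppose that every $C_j$ is zero on $[0,c_j]$ and infinite beyond. Use the tariffs
$$T_j(q)=\frac{\big[(q-(1-\delta)c_j)^+\big]^2}{c_j-q},\qquad q<c_j.\tag{13}$$
Every competitive equilibrium has efficiency at least $1-\delta$, and every Nash equilibrium has efficiency at least $(1-\epsilon)(1-\delta)$.

(c) For any costs satisfying Assumption 2 and any $\lambda\in[\frac12,1]$, there are tariffs $T_j\ge C_j$, each depending only on $C_j$, $\lambda$, and $\delta$, with the following guarantees. Every competitive equilibrium has efficiency at least $(1-\delta)(1-\lambda)$. Every Nash equilibrium has efficiency at least $(1-\epsilon)(1-\delta)\lambda$.

*Proof:* Whenever $T_j\ge C_j$ for all $j$, we have $S(\boldsymbol x)\ge\sum_nQ_n$. So (10) bounds the surplus at a Nash equilibrium. Taking $T_j=C_j$ proves (a).

For (b), scale an optimal allocation by $1-\delta$. The result pays nothing and has utility at least $(1-\delta)S^*$, so (10) gives the Nash bound. A link with a positive price has $q_j>(1-\delta)c_j$, and $C_j^*(\pi_j)=c_j\pi_j$. Thus (8) gives the competitive bound.

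For (c), suppose first that every $C_j$ is a tariff, and take $T_j(q)=\lambda C_j(q/\lambda)\ge C_j(q)$. Scaling an optimal allocation by $\lambda$ shows that the supremum in (10) is at least $\lambda S^*$.

At a competitive equilibrium, consider the concave function $h(z)=\pi_j(q_j)z-C_j(z)$. If $q_j=0$, its maximum is $h(0)=0$. Otherwise $h$ vanishes at $0$ and at $q_j/\lambda$, so it is maximized between these points. Concavity then gives
$$h(q_j)\ge\min\{\lambda,1-\lambda\}\max h=(1-\lambda)C_j^*\big(\pi_j(q_j)\big).$$
By (8), this proves (c) for such costs, without the factor $1-\delta$.

For a general cost $C$, let $\gamma=(1-\delta)^{-1/2}$ and $\bar c=\sup\{q:C(q)<\infty\}$. Define
$$\tilde C(q)=\frac1{\gamma-1}\int_1^\gamma\frac{C(\xi q)}{\xi}\,d\xi+H(q).$$
Here $H=0$ if $\bar c=\infty$. Otherwise $H$ is a barrier of the form (13) that vanishes up to $\bar c/\gamma^2$ and diverges at $\bar c/\gamma$. The integral is convex in $q$. It equals $\int_q^{\gamma q}C(z)z^{-1}dz$, so it is continuously differentiable on $[0,\bar c/\gamma)$. Since $C(z)/z$ is nondecreasing, and $C(\gamma^2q)=\infty$ wherever $H(q)>0$, we have
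$$C(q)\le\tilde C(q)\le\gamma^{-2}C(\gamma^2q).$$
In particular, $\tilde C$ is a tariff. Replacing each $C_j$ by $\tilde C_j$ raises the surplus of no allocation. Scaling an optimal allocation by $\gamma^{-2}$ shows that the new optimum is at least $(1-\delta)S^*$. Applying the first case to the costs $\tilde C_j$ completes the proof. $\square$

Capacities are enforced here by prices. No equilibrium violates them, although other weight vectors may do so at an infinite price.

With $\lambda=1/2$, both guarantees in (c) are arbitrarily close to 1/2. The tradeoff in (c) cannot be improved by another choice of tariffs.

*Proposition 8:* Let $a>0$. Suppose that, for one user and every cost satisfying Assumption 2, some tariff guarantees efficiency $a$ at competitive equilibria and $b$ at Nash equilibria. Then $a\le1/2$ and $a+b\le1$.

*Proof:* For large $k$, let $C(q)=(q-1)^+$ on $[0,k]$ and $C(q)=\infty$ beyond. Let $T$ be the promised tariff and $q_0$ its largest zero. We use utilities $U(t)=vt$.

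For $0<v\le1$ we have $S^*=v$. A positive equilibrium rate $q$ of either kind satisfies $\pi(q)\le v$ and yields surplus at most $vq$. Letting $v\downarrow0$ gives $\max\{a,b\}\le q_0$. For $v=0$ the rate $q_0$ is a competitive equilibrium, so $C(q_0)=0$ and $q_0\le1$.

For $v=1+k^{-1/2}$ we have $S^*\ge\sqrt k$, while rate $q$ yields at most $1+q/\sqrt k$. A competitive rate $q_1$ thus satisfies $q_1\ge ak-\sqrt k$ and $T(q_1)=vq_1$. At $q=k^{1/4}$, convexity gives
$$T(q)\le\frac{q-q_0}{q_1-q_0}\,vq_1=q-q_0+o(1).$$
This $q$ is a competitive rate for the slope $\pi(q)$, and its surplus is $T(q)-C(q)\le1-q_0+o(1)$. That surplus must be nonnegative, so the corresponding optimum is at least $\pi(q)\ge1-1/q$. Letting $k\to\infty$ yields $a\le1-\max\{a,b\}$. $\square$

## V. MULTIPLE PATHS

We now show why Theorem 6 assumes fixed routes. Give each user two paths, with utility depending on the sum of its two rates, and let links charge marginal cost. As in [1], a path may be any set of links. Call a rule from messages to path rates *regular* if:

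1. it does not depend on the costs, and every nonnegative vector of path rates is attainable;
2. given the other messages, user $n$'s messages correspond bijectively to its own rates $\boldsymbol y_n\in\mathbb R_+^2$, and all other rates are differentiable in $\boldsymbol y_n>0$;
3. each user's payment is convex in $\boldsymbol y_n$ for all costs satisfying Assumption 3.

The Cournot rule is regular. By Proposition 2 and Lemma 3, rule (2) has the corresponding properties for one path per user.

*Proposition 9:* For each integer $k\ge1$, there is a network with $2k^2+1$ users and two paths per user on which no regular rule guarantees Nash efficiency above $3/k$ under Assumptions 1 and 3.

*Proof:* The users are user 0 and two groups $G_1,G_2$ of size $k^2$. User $n$ has paths $r_n$ and $r_n'$. For each nonempty set $B$ of paths there is a link, also called $B$, used by exactly those paths. Fix messages that give rate $1/k$ to $r_0$ and rate $1/k^2$ to every other path.

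For a path $r$ of user $n$, let $g_B(r)=\partial q_B/\partial y_r$, with the other users' messages fixed. Let $\beta_B(r)$ be $g_B(r)$ times user $n$'s own load on $B$. Suppose that the rule guarantees $\rho>0$.

We first show that, whenever $|B|\ge2$,
$$\beta_B(r)\le0\quad(r\notin B),\qquad \rho\,q_B\beta_B(r)\le\sum_{\tilde r\in B}y_{\tilde r}\beta_B(\tilde r)\quad(r\in B).\tag{14}$$
For small $\delta>0$, give link $B$ the marginal cost $p(z)=[(z-q_B+\delta)^+]^2/(2\delta)$. At the current load $q_B$, this has value $\delta/2$ and slope 1. Let $R$ exceed all current loads. Give every other link a marginal cost that is constant on $[0,R]$ and grows quadratically afterwards. The constant is $b_r$ on link $\{r\}$ and zero elsewhere.

The marginal payment on path $r$ is then $b_r+\frac\delta2\mathbf 1_{\{r\in B\}}+\beta_B(r)$. Choose the $b_r\ge0$ so that all marginal payments equal one large number $v$, and let every utility be linear with slope $v$. By convexity of payments, the messages form a Nash equilibrium. Its surplus is at most $\sum_ry_r\beta_B(r)+\delta q_B/2$, independently of $R$.

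Sending rate $R$ on a single path $r\notin B$ yields surplus $R\beta_B(r)$. Letting $R\to\infty$ proves the first part of (14). Sending $q_B-\delta$ on a single path $r\in B$ yields at least $(q_B-\delta)\beta_B(r)$. Letting $\delta\downarrow0$ and using the first part proves the second.

Now put $B_i=\{r_0\}\cup\{r_n:n\in G_i\}$ for $i=1,2$, and $B_3=B_1\cup B_2$. A convex payment that vanishes at zero is at most the inner product of its gradient with the user's rates. For user 0 in the instance built on $B_3$, this says
$$y_{r_0}\beta_{B_3}(r_0)+y_{r_0'}\beta_{B_3}(r_0')\ge0.$$
By (14), it follows that $g_{B_3}(r_0)\ge0$. Since $q_{B_1}+q_{B_2}=q_{B_3}+y_{r_0}$, we may assume that $g_{B_1}(r_0)\ge1/2$. Then $\beta_{B_1}(r_0)\ge1/(2k)$.

For $n\in G_1$, form $B'$ from $B_1$ by replacing $r_n$ with $r_n'$. By (14), $g_{B'}(r_n)\le0$. Since $q_{B_1}=q_{B'}+y_{r_n}-y_{r_n'}$, we get $g_{B_1}(r_n)\le1$, and so $\beta_{B_1}(r_n)\le k^{-2}$. As $q_{B_1}\ge1$, the second part of (14) gives
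$$\rho\le\frac1k+\frac{k^{-2}}{\beta_{B_1}(r_0)}\le\frac3k.\qquad\square$$

## VI. CONCLUSION

On fixed routes, one number per user and one price per link suffice for efficiency guarantees that do not depend on the shape of the convex costs. Rule (2) makes selfish users act almost as a single buyer. For convex marginal costs, the worst network with many users is therefore essentially no worse than the worst link with one user.

The price of this result is sensitivity. The parameter $\eta$ must be set from an upper bound on $NJ$, and multiplying all weights by $\lambda$ multiplies all rates by $\lambda^{1/\eta}$. With $\eta=\epsilon/(NJ)$, Proposition 2 guarantees that the error halves only every $O(NJ/\epsilon)$ rounds.

Our guarantees concern pure equilibria in which all users take prices or all anticipate them. Mixed populations and the learning of equilibria are not covered. The question of [1] also remains open for users who choose among paths. Proposition 9 shows that a solution there must give up marginal cost prices or regularity, for example by letting the rate rule depend on the costs.

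## REFERENCES

[1] R. Johari and J. N. Tsitsiklis, "A scalable network resource allocation mechanism with bounded efficiency loss," *IEEE J. Sel. Areas Commun.*, vol. 24, no. 5, 2006.

[2] F. P. Kelly, "Charging and rate control for elastic traffic," *Eur. Trans. Telecommun.*, vol. 8, 1997.

[3] F. P. Kelly, A. K. Maulloo, and D. K. Tan, "Rate control for communication networks: Shadow prices, proportional fairness and stability," *J. Oper. Res. Soc.*, vol. 49, 1998.

[4] R. Johari and J. N. Tsitsiklis, "Efficiency loss in a network resource allocation game," *Math. Oper. Res.*, vol. 29, no. 3, 2004.

[5] R. Johari, S. Mannor, and J. N. Tsitsiklis, "Efficiency loss in a network resource allocation game: The case of elastic supply," *IEEE Trans. Autom. Control*, vol. 50, no. 11, 2005.

[6] B. Hajek and S. Yang, "Strategic buyers in a sum-bid game for flat networks," manuscript, 2004.

[7] J. E. Roemer, "Kantian equilibrium," *Scand. J. Econ.*, vol. 112, no. 1, 2010.

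[8] J. E. Roemer and J. Silvestre, "The proportional solution for economies with both private and public ownership," *J. Econ. Theory*, vol. 59, no. 2, 1993.

[9] S.-C. Suh, "A mechanism implementing the proportional solution," *Econ. Design*, vol. 1, 1995.

[10] M. Walker, "A simple incentive compatible scheme for attaining Lindahl allocations," *Econometrica*, vol. 49, no. 1, 1981.

[11] X. Vives, "Strategic supply function competition with private information," *Econometrica*, vol. 79, no. 6, 2011.

[12] T. Harks and K. Miller, "The worst-case efficiency of cost sharing methods in resource allocation games," *Oper. Res.*, vol. 59, no. 6, 2011.

[13] Y.-J. Chen and J. Zhang, "Design of price mechanisms for network resource allocation via price of anarchy," *Math. Program.*, vol. 131, 2012.

[14] S. Yang and B. Hajek, "VCG-Kelly mechanisms for allocation of divisible goods: Adapting VCG mechanisms to one-dimensional signals," *IEEE J. Sel. Areas Commun.*, vol. 25, no. 6, 2007.

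[15] R. Johari and J. N. Tsitsiklis, "Efficiency of scalar-parameterized mechanisms," *Oper. Res.*, vol. 57, no. 4, 2009.

[16] A. Sinha and A. Anastasopoulos, "Generalized proportional allocation mechanism design for unicast service on the Internet," arXiv:1401.1760, 2014.

[17] I. Caragiannis, D. Fotakis, and S. Skoulakis, "A unified framework for uniform-price resource allocation mechanisms," arXiv:2606.06151, 2026.

[18] H. Moulin, "The price of anarchy of serial, average and incremental cost sharing," *Econ. Theory*, vol. 36, 2008.

[19] J. Mo and J. Walrand, "Fair end-to-end window-based congestion control," *IEEE/ACM Trans. Netw.*, vol. 8, no. 5, 2000.

[20] G. Debreu, "A social equilibrium existence theorem," *Proc. Nat. Acad. Sci.*, vol. 38, no. 10, 1952.

[21] R. Johari and J. N. Tsitsiklis, "Efficiency loss in Cournot games," MIT Lab. Inf. Decision Syst., Publication 2639, 2005.

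[22] A. Blum, A. Gupta, Y. Mansour, and A. Sharma, "Welfare and profit maximization with production costs," in *Proc. IEEE Symp. Found. Comput. Sci.*, 2011.
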